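# Injective Hilbert Space Embeddings of Probability Measures on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous translation-invariant kernel on $\mathbb R^d$ embeds probability measures injectively into its reproducing kernel Hilbert space exactly when its spectral measure has full support. Similar criteria hold on abelian groups and compact homogeneous spaces. On noncompact curved spaces, such as hyperbolic spaces and cones of covariance matrices, the known spectral conditions are only sufficient.

We give a necessary and sufficient condition on every noncompact simply connected Riemannian symmetric space. The spectral support must be a set of uniqueness for an explicit weighted Fourier algebra on Euclidean space. On $\mathbb R^d$ the weight is $1$ and the full-support theorem is recovered. On hyperbolic spaces, and for isotropic kernels on all spaces of noncompact type, the condition becomes the divergence of a single series over Laplace eigenvalues. We prove the same results for measures with a prescribed exponential moment. We also find the sharp $L^2$ growth condition on the kernel that forces injectivity.

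## 1 Introduction

Tests of homogeneity, independence and goodness of fit often rest on a distance between probability measures. A bounded positive definite kernel $k$ on a space $X$ provides one. It sends a probability measure $P$ to $Pk=\int k(\cdot,x)\,dP(x)$ in its reproducing kernel Hilbert space (RKHS), and the distance between two such elements is the *maximum mean discrepancy* (MMD). A test based on the MMD can detect every alternative only if $P\mapsto Pk$ is injective. The kernel is then called *characteristic*.

Sriperumbudur, Gretton, Fukumizu, Lanckriet and Schölkopf [14] (see also [15]) proved that a continuous translation-invariant kernel on $\mathbb R^d$ is characteristic if and only if its spectral measure has support $\mathbb R^d$. They proposed extending the analysis to kernels defined by other groups. Criteria of the same full-support form were then found for locally compact abelian groups, compact groups and compact homogeneous spaces [6, 17, 12].

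Invariant kernels are now also used on noncompact symmetric spaces [3], where less is known. For spaces of noncompact type, Steinert, Said and Mostajeran [16] treated kernels with a strictly positive, sufficiently decaying spectral density. The closest result we know is that of Said, Da Costa, Steinert and Mostajeran [12, Theorem 4.1]. It says that a nonzero invariant kernel which is integrable and vanishes at infinity is $C_0$-universal, and hence characteristic. These conditions are not necessary. They do not apply to singular spectral measures, or to the non-real frequencies that positive definite kernels on curved spaces can have.

In this paper we characterize all continuous invariant characteristic kernels. Let $X$ be a simply connected symmetric space of nonpositive curvature, with rank $r$, Weyl group $W$ and half-sum of positive roots $\rho$. Let $S\subset\mathbb C^r$ be the support of the spectral measure of $k$. Our main result, Theorem 7, states that *$k$ is characteristic if and only if there is no nonzero function $v$ on $\mathbb R^r$ with*
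$$\int_{\mathbb R^r}|v(H)|\exp\Big(\max_{w\in W}w\rho\cdot H\Big)\,dH<\infty\qquad\text{and}\qquad \hat v|_S=0 .$$
For $X=\mathbb R^d$ we have $\rho=0$, and this is the theorem of [14]. Corollary 10 adds compact factors, which covers all noncompact simply connected symmetric spaces.

On a real, complex, quaternionic or octonionic hyperbolic space of volume entropy $h$, the condition is equivalent to
$$\sum_{E}\min\{E,1\}\,e^{-\pi\sqrt E/h}=\infty,$$
where $E$ runs over the Laplace eigenvalues in the spectrum of $k$ (Theorem 11). On every space of noncompact type we also weaken the integrability hypothesis of [12] to $\liminf_{R\to\infty}R^{-1}\int_{d(o,x)\le R}k(o,x)^2\,dx=0$, and show that the factor $R^{-1}$ is optimal (Theorem 13).

Several ideas come from earlier work. Analyticity of the spherical transform of the kernel is the mechanism in [12]; we apply analyticity to the measures that the kernel annihilates. Sets of uniqueness were used for compactly supported measures on $\mathbb R^d$ in [9]. The likeness between radial $L^1$ algebras and weighted Euclidean algebras is familiar from Tauberian theory [4]. Bounding an $L^1$ norm by a support theorem and the Plancherel formula is a method of Cheeger, Gromov and Taylor [5] and Anker [2]. Our use of Blaschke products follows the classical proof of the Müntz–Szász theorem [11, Chapter 15]. The growth condition in Theorem 13 is modelled on Agmon and Hörmander [1]; see also Strichartz [18].

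After fixing notation in §2, we pose our questions in §3. In §4 we transfer the null space of the MMD to Euclidean space, and in §5 we prove the main theorems. In §6 we show that in rank at least two the weighted algebra cannot be replaced by the bounded holomorphic functions. The quoted facts from harmonic analysis are stated as (S1)–(S5) in Appendix A, and two lemmas on holomorphic functions are in Appendix B.

## 2 Notation

Throughout, $X=\mathbb R^{d_0}\times X_1$, where $X_1$ is a Riemannian symmetric space of noncompact type. One of the two factors may be a point. We put $G=\mathbb R^{d_0}\times G_1$, where $G_1$ is the identity component of the isometry group of $X_1$. The stabilizer of a base point $o$ is $K$, and $|x|=d(o,x)$. A $K$-invariant function $f$ is called *radial*. It defines an invariant function of two points by $f(go,y)=f(g^{-1}y)$.

A maximal flat through $o$ is identified with the Euclidean space $\mathfrak a=\mathbb R^{d_0}\oplus\mathfrak a_1=\mathbb R^r$. The dot product is extended bilinearly to $\mathbb C^r$, and $B(R)$ is the closed ball of radius $R$ about $0$ in $\mathfrak a$. The positive roots $\alpha>0$ lie in $\mathfrak a_1$, and $\rho$ is half their sum, counted with multiplicity. The Weyl group $W$ acts orthogonally on $\mathfrak a$ and fixes $\mathbb R^{d_0}$ pointwise. A vector $H$ is *dominant* if $\alpha\cdot H\ge0$ for all $\alpha>0$. The set $C_\rho=\operatorname{conv}(W\rho)$ is a symmetric neighbourhood of $0$ in $\mathfrak a_1$. The volume entropy of $X$ is $h=2|\rho|$.

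The spherical functions are $\varphi_\lambda$, $\lambda\in\mathbb C^r$. When $X=\mathbb R^d$, they are $\varphi_\lambda(x)=e^{i\lambda\cdot x}$. For radial $f$ on $X$ and for $v$ on $\mathfrak a$, we write
$$\tilde f(\lambda)=\int_Xf\varphi_\lambda\,dx,\qquad \hat v(\lambda)=\int_{\mathfrak a}v(H)e^{i\lambda\cdot H}\,dH .$$

For $s\ge0$, $\mathfrak M_s$ is the space of real signed Borel measures on $X$ with $\int e^{s|x|}d|\mu|<\infty$, and $\mathfrak S_s$ is the set of probability measures in it. Thus $\mathfrak S_0$ consists of all probability measures. $\mathcal L_s$ is the Banach space of complex radial functions with $\|f\|_{\mathcal L_s}=\int|f|e^{s|x|}dx<\infty$. On the Euclidean side we put
$$\omega_s(H)=\exp\Big(\max_{w\in W}w\rho\cdot H+s|H|\Big),\qquad \mathcal B_s=L^1(\mathfrak a,\omega_s\,dH),\qquad T_s=\mathfrak a+i\big(C_\rho+B(s)\big).$$
The weight $\omega_s$ is even, $W$-invariant and submultiplicative, so $\mathcal B_s$ is a convolution algebra. For $v\in\mathcal B_s$, the function $\hat v$ is bounded and continuous on $T_s$ and holomorphic in its interior. The letters $c,C$ denote positive constants that may change from line to line.

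## 3 Maximum Mean Discrepancy

Let $k$ be a bounded continuous positive definite kernel with RKHS $\mathcal H$. Each $\mu\in\mathfrak M_0$ has an embedding $\mu k=\int k(\cdot,y)\,d\mu(y)\in\mathcal H$, and
$$\|\mu k\|_{\mathcal H}^2=\iint k(x,y)\,d\mu(x)\,d\mu(y);\tag{1}$$
see [15]. The MMD is $\gamma_k(P,Q)=\|Pk-Qk\|_{\mathcal H}$. We call $\mu$ *null* if $\mu k=0$. We address three questions about invariant kernels on $X$.

1. Which spectra make $\gamma_k$ a metric on $\mathfrak S_0$?
2. How much smaller may the spectrum be if only the measures in $\mathfrak S_s$ have to be separated?
3. How much decay of the kernel guarantees, by itself, that $\gamma_k$ is a metric?

The first two are versions of the questions asked for $\mathbb R^d$ in [14].

## 4 A Euclidean Formulation of the Null Space

*Assumption A-1. $k$ is a real, symmetric, continuous positive definite kernel on $X$ with $k(gx,gy)=k(x,y)$ for all $g\in G$.*

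Such a kernel is bounded and is determined by the radial function $\psi=k(o,\cdot)$. Let $\Omega$ be the closed set of those $\lambda\in\mathbb C^r$ for which $\varphi_\lambda(x,y)$ is a positive definite kernel. By (S1),
$$\mathfrak a\subset\Omega\subset T_0,\qquad\text{and}\qquad\bar\lambda\in W\lambda\ \text{ for }\lambda\in\Omega.\tag{2}$$
We quote the following from [19, §9.3].

**Theorem 1** (Bochner–Godement)**.** *Under (A-1) there is a unique finite nonnegative $W$-invariant Borel measure $\Lambda$ on $\Omega$ such that $\psi=\int\varphi_\lambda\,d\Lambda(\lambda)$.*

We write $S=\operatorname{supp}\Lambda$. Conversely, every finite nonnegative measure on $\mathfrak a$ that is invariant under $\pm W$ defines a kernel satisfying (A-1).

**Proposition 2.** *A measure $\mu\in\mathfrak M_0$ is null if and only if $\int\varphi_\lambda(x,y)\,d\mu(y)=0$ for all $x\in X$ and $\lambda\in S$.*

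*Proof.* For $\lambda\in\Omega$, put $I(\lambda)=\iint\varphi_\lambda(x,y)\,d\mu(x)\,d\mu(y)$. This is the squared norm of the embedding of $\mu$ by the kernel $\varphi_\lambda$. Hence $I(\lambda)\ge0$, with equality exactly when that embedding vanishes. By dominated convergence, $I$ is continuous. By (1), $\|\mu k\|_{\mathcal H}^2=\int I\,d\Lambda$, and this is zero if and only if $I=0$ on $S$. □

The null measures need not be radial, but radial functions suffice to detect them.

**Proposition 3.** *For $s\ge0$ the following are equivalent:*

*(a) $\gamma_k(P,Q)=0$ for some $P\ne Q$ in $\mathfrak S_s$;*

*(b) $\mathfrak M_s$ contains a nonzero null measure;*

*(c) $\tilde f|_S=0$ for some nonzero $f\in\mathcal L_s$.*

*Proof.* The null measures in $\mathfrak M_s$ form a $G$-invariant vector space. Clearly (a) implies (b).

(b ⇒ a) Let $\mu\neq0$ be null. Since $X$ has infinite volume, $\mu$ is not $G$-invariant, so $\mu-g\mu\ne0$ for some $g\in G$. This null measure has total mass zero. Its normalized positive and negative parts are the required $P$ and $Q$.

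(b ⇒ c) Let $\mu\ne0$ be null. Using an approximate identity, choose a radial $u\in C_c(X)$ and a point $x_0$ with $\int u(y,x_0)\,d\mu(y)\neq0$. After translating $\mu$, we may assume $x_0=o$. Let $\mu^\natural$ be the average of $\mu$ over $K$, and put
$$f(x)=\int u(y,x)\,d\mu^\natural(y).$$
Then $f$ is continuous and radial, $f(o)\ne0$, and $\|f\|_{\mathcal L_s}\le\|u\|_{\mathcal L_s}\int e^{s|y|}d|\mu|$. The functional equation in (S1) gives $\int u(y,x)\varphi_\lambda(x)\,dx=\tilde u(\lambda)\varphi_\lambda(y)$. Therefore $\tilde f(\lambda)=\tilde u(\lambda)\int\varphi_\lambda\,d\mu$, which vanishes on $S$ by Proposition 2.

(c ⇒ b) For $\lambda\in S$ and $g\in G$, the functional equation gives
$$\int\varphi_\lambda(go,y)f(y)\,dy=\varphi_\lambda(g^{-1}o)\tilde f(\lambda)=0.$$
Integrating against $\Lambda$, we get $\int k(\cdot,y)f(y)\,dy=0$. As $k$ is real, both $(\operatorname{Re}f)\,dx$ and $(\operatorname{Im}f)\,dx$ are null, and one of them is nonzero. □

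It remains to describe the zero sets in (c). The next lemma lifts Euclidean waves to $X$ at the cost of exactly the weight $\omega_s$. An extra polynomial factor in this bound would leave a gap between our necessary and sufficient conditions.

Fix a rotation-invariant probability density $\chi\in C_c^\infty(\mathfrak a)$ supported in the product of the unit ball of $\mathbb R^{d_0}$ with $C_\rho$. Put
$$c_H(\lambda)=\frac1{|W|}\sum_{w\in W}e^{i\lambda\cdot wH}.$$

**Lemma 4.** *For each $H\in\mathfrak a$ there is a radial $u_H\in C_c^\infty(X)$ with $\tilde u_H=\hat\chi\,c_H$. The map $H\mapsto u_H$ is continuous into $\mathcal L_s$, and*
$$\|u_H\|_{\mathcal L_s}\le C\,\omega_s(H).\tag{3}$$

*Proof.* The function $\hat\chi c_H$ is the Fourier transform of $\chi_H=|W|^{-1}\sum_w\chi(\cdot-wH)$, so $u_H$ exists by (S5). Both sides of (3) are $W$-invariant, so we may take $H=(H_0,H_1)$ dominant. Then $\omega_s(H)=e^{\rho\cdot H+s|H|}$.

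Since $H_1$ and $\rho$ are dominant, comparing support functions gives $\operatorname{conv}(WH_1)+C_\rho=\operatorname{conv}(W(H_1+\rho))$. Thus $\chi_H$ is supported in
$$D_H=\{Y_0\in\mathbb R^{d_0}:|Y_0-H_0|\le1\}\times\operatorname{conv}\big(W(H_1+\rho)\big).$$
By (S5), $u_H$ is supported in $K\exp(D_H)o$. On this set $|x|\le|H|+1+|\rho|$.

Let $\Gamma\subset\mathfrak a_1$ be the cone generated by the positive roots. By (S2), the second factor of $D_H$ lies in $H_1+\rho-\Gamma$, and $\rho\cdot Z\ge c|Z|$ on $\Gamma$. Hence
$$\operatorname{vol}(\operatorname{supp}u_H)\le C\int_{D_H}e^{2\rho\cdot Y}dY\le Ce^{2\rho\cdot H}\int_\Gamma e^{-2\rho\cdot Z}dZ\le Ce^{2\rho\cdot H}.$$
Since $|c_H|\le1$ on $\mathfrak a$, (S4) gives $\|u_H\|_2^2\le\int|\hat\chi|^2\nu\,d\lambda<\infty$, uniformly in $H$. The Cauchy–Schwarz inequality now yields (3).

By (S4) and dominated convergence, $H\mapsto u_H$ is continuous into $L^2(X)$. The supports are locally uniformly bounded, so the map is also continuous into $\mathcal L_s$. □

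**Theorem 5** (Transference)**.** *Let $s\ge0$.*

*(a) For each $f\in\mathcal L_s$ there is $v\in\mathcal B_s$ with $\hat v=\tilde f$ on $T_0$.*

*(b) For each $W$-invariant $v\in\mathcal B_s$ there is $f\in\mathcal L_s$ with $\tilde f=\hat\chi\hat v$ on $T_0$.*

*(c) A subset of $T_0$ lies in the zero set of $\tilde f$ for some nonzero $f\in\mathcal L_s$ if and only if it lies in the zero set of $\hat v$ for some nonzero $v\in\mathcal B_s$.*

*Proof.* (a) Let $v=\mathcal Af$ be the Abel transform of (S3), and put $f_s=e^{s|\cdot|}|f|$. By (S3), $e^{s|H|}|v(H)|\le\mathcal Af_s(H)$. Since $\varphi_{-iw\rho}=1$,
$$\int|v|\,\omega_s\,dH\le\sum_{w}\int\mathcal Af_s(H)\,e^{w\rho\cdot H}dH=\sum_w\tilde f_s(-iw\rho)=|W|\,\|f\|_{\mathcal L_s}.$$
The identity $\hat v=\tilde f$ is part of (S3).

(b) By Lemma 4, the Bochner integral $f=\int v(H)u_H\,dH$ converges in $\mathcal L_s$. For $\lambda\in T_0$ the function $\varphi_\lambda$ is bounded, so
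$$\tilde f(\lambda)=\hat\chi(\lambda)\int v(H)c_H(\lambda)\,dH=\hat\chi(\lambda)\hat v(\lambda).$$

(c) One direction follows from (a) and the injectivity of the spherical transform. For the other, let $0\ne v\in\mathcal B_s$, and let $v^\sharp\in\mathcal B_s$ be the convolution product of the functions $v\circ w$, $w\in W$. It is $W$-invariant, and its transform $\prod_w\hat v(w\lambda)$ vanishes wherever $\hat v$ does.

Choose $\xi_0\in\mathbb R^{d_0}$ such that $\hat v(\xi_0,\cdot)$ is not identically zero on $\mathfrak a_1$. This function is real analytic, because $C_\rho$ is a neighbourhood of $0$ in $\mathfrak a_1$. So the product of its $W$-translates is not identically zero. By continuity, the transform of $v^\sharp$ is nonzero on a nonempty open subset of $\mathfrak a$. The real zeros of $\hat\chi$ are nowhere dense, so (b) applied to $v^\sharp$ gives a nonzero $f$ with the required zeros. □

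## 5 Characteristic Kernels and Main Theorems

**Definition 6.** *The kernel $k$ is characteristic to $\mathfrak S_s$ if $\gamma_k$ is a metric on $\mathfrak S_s$; for $s=0$ we simply call it characteristic. A set $Z\subset T_s$ is a set of uniqueness for $\mathcal B_s$ if $v\in\mathcal B_s$ and $\hat v|_Z=0$ imply $v=0$.*

**Theorem 7** (Main theorem)**.** *Let $k$ satisfy (A-1), let $S$ be the support of its spectral measure, and let $s\ge0$. The following are equivalent:*

*(i) $k$ is characteristic to $\mathfrak S_s$;*

*(ii) $\mu\mapsto\mu k$ is injective on $\mathfrak M_s$;*

*(iii) $S$ is a set of uniqueness for $\mathcal B_s$.*

*Proof.* By Proposition 3, each of (i) and (ii) fails exactly when $S$ lies in the zero set of $\tilde f$ for a nonzero $f\in\mathcal L_s$. By (2) and Theorem 5(c), this happens exactly when (iii) fails. □

No decay of $k$ and no regularity of $\Lambda$ is assumed. If $\psi$ vanishes at infinity, (ii) with $s=0$ is equivalent to $C_0$-universality [13], so that property is characterized as well.

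**Corollary 8.** *(a) (The theorem of [14].) If $X=\mathbb R^d$, then $k$ is characteristic if and only if $S=\mathbb R^d$.*

*(b) If $X_1$ is not a point, then $k$ is characteristic as soon as $S\supset\mathbb R^{d_0}\times U$ for some set $U\subset\mathfrak a_1$ of positive Lebesgue measure.*

*Proof.* (a) Here $\mathcal B_0=L^1(\mathbb R^d)$. The whole space is a set of uniqueness. A proper closed subset is not, since its complement supports a nonzero function in $C_c^\infty$.

(b) Suppose $v\in\mathcal B_0$ and $\hat v|_S=0$. For each $\xi_0\in\mathbb R^{d_0}$, the real analytic function $\hat v(\xi_0,\cdot)$ vanishes on $U$, and hence on $\mathfrak a_1$. □

**Remark 9.** *If $S\subset\mathfrak a$, the same $\Lambda$ defines a translation-invariant kernel on $\mathbb R^r$. By the proof of Proposition 3, condition (iii) says that this Euclidean kernel separates the probability measures with $\int\omega_s\,dP<\infty$. Negative curvature thus has the same effect on injectivity as an exponential moment condition.*

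Every noncompact simply connected symmetric space has the form $Y\times X$, with $Y$ a compact symmetric space and $X$ as in §2. Let $(\theta_j)$ be the spherical functions of $Y$. They are orthogonal, and their span is uniformly dense in the continuous radial functions on $Y$. The Bochner–Godement theorem writes an invariant kernel on $Y\times X$ as $\sum_j\theta_j\otimes\int\varphi_\lambda\,d\Lambda_j(\lambda)$.

**Corollary 10.** *A real continuous invariant positive definite kernel on $Y\times X$ is characteristic to $\mathfrak S_s$ if and only if every $\operatorname{supp}\Lambda_j$ is a set of uniqueness for $\mathcal B_s$.*

*Proof.* The proofs of Propositions 2 and 3 use only the Bochner–Godement theorem, the functional equation and infinite volume. They therefore hold on $Y\times X$.

For a radial $f$ on $Y\times X$ with finite $\mathcal L_s$ norm, put $f_j(x)=\int_Yf(y,x)\theta_j(y)\,dy$. The spherical transform of $f$ at $(j,\lambda)$ is $\tilde f_j(\lambda)$, and $f=0$ if all $f_j$ vanish. With Theorem 5(c), this proves sufficiency.

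If $\operatorname{supp}\Lambda_j$ is not a set of uniqueness, Theorem 5(c) gives a nonzero $u\in\mathcal L_s$ whose transform vanishes on it. By orthogonality, the transform of $\bar\theta_j\otimes u$ vanishes on the whole spectral support. □

We now derive explicit tests, first in terms of the spectrum and then in terms of the kernel.

### 5.1 A series criterion

By (S1), $-\Delta\varphi_\lambda=E(\lambda)\varphi_\lambda$, where $E(\lambda)=\lambda\cdot\lambda+|\rho|^2$. By (2), $E(\lambda)$ is real and nonnegative on $\Omega$. Let
$$\mathcal E=\{E(\lambda):\lambda\in S\}\subset[0,\infty),$$
regarded as a set, without multiplicities. A sum over $\mathcal E$ means the supremum of its finite subsums.

We call $k$ *isotropic* if $S$ is a subset of $\mathfrak a$ invariant under all orthogonal maps. Examples are the radial kernels on $\mathbb R^d$ and the kernels of operators $m(-\Delta)$ on $X$.

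**Theorem 11.** *Let $k$ satisfy (A-1), let $s\ge0$, and suppose $h+2s>0$. Consider the condition*
$$\sum_{E\in\mathcal E}\min\{E+s,1\}\,\exp\Big(-\frac{\pi\sqrt E}{h+2s}\Big)=\infty.\tag{4}$$

*(a) If $k$ is characteristic to $\mathfrak S_s$, then (4) holds.*

*(b) If $r=1$, then $k$ is characteristic to $\mathfrak S_s$ if and only if (4) holds.*

*(c) The same equivalence holds for isotropic $k$ in every rank, provided $d_0=0$ or $s>0$.*

*Proof.* Put $b=|\rho|+s$ and
$$t(E)=\cosh\Big(\frac{\pi}{2b}\sqrt{E-|\rho|^2}\Big).$$
This is an entire function of $E$, and it is strictly increasing on $[0,\infty)$. If $s>0$, then $t(0)>0$. If $s=0$, then $t(0)=0$ and $t'(0)>0$. As $E\to\infty$, $t(E)\sim\frac12e^{\pi\sqrt E/(2b)}$. The terms of (4) are therefore comparable to $\min\{t(E),1/t(E)\}$. With $\mathcal T=t(\mathcal E)\setminus\{0\}$, condition (4) is equivalent to
$$\sum_{t\in\mathcal T}\min\{t,1/t\}=\infty.\tag{5}$$

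(a) Suppose the sum in (5) is finite. Let $\Theta$ be given by Lemma 16 with $n=r+1$, and define
$$\tau(\lambda)=t(E(\lambda))=\cosh\Big(\frac{\pi}{2b}\sqrt{\lambda\cdot\lambda}\Big),\qquad F(\lambda)=\Theta(\tau(\lambda))\,e^{-\lambda\cdot\lambda}.$$
If $\lambda=\xi+i\eta$ and $z^2=\lambda\cdot\lambda$, then
$$2(\operatorname{Im}z)^2=|z^2|-\operatorname{Re}z^2\le(|\xi|^2+|\eta|^2)-(|\xi|^2-|\eta|^2)=2|\eta|^2.$$
Hence $\operatorname{Re}\tau>0$ for $|\eta|<b$. So $F$ is holomorphic on this tube and continuous on its closure. It vanishes on $S$, because $\tau(S)\subset\mathcal T\cup\{0\}$. It is not identically zero, because $\tau$ is an open map.

The entire function $\tau$ is bounded by $e^{\pi|\lambda|/(2b)}$. By Cauchy's estimates, each of its derivatives is bounded by a constant multiple of the same quantity. With Lemma 16, it follows that $F$ and its derivatives of order at most $r+1$ are bounded by $Ce^{-|\xi|^2/2}$, uniformly for $|\eta|<b$.

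Let $v$ be the inverse Fourier transform of $F|_{\mathfrak a}$. Shifting the contour gives
$$v(H)=e^{\eta\cdot H}(2\pi)^{-r}\int F(\xi+i\eta)e^{-i\xi\cdot H}d\xi,\qquad|\eta|<b.$$
Integrate by parts $r+1$ times and let $\eta\to-bH/|H|$. This yields
$$|v(H)|\le Ce^{-b|H|}(1+|H|)^{-r-1}.$$
As $\omega_s(H)\le e^{b|H|}$, we have $v\in\mathcal B_s$. By analytic continuation and continuity, $\hat v=F$ for $|\eta|\le b$. Thus $v\ne0$ and $\hat v|_S=0$. By Theorem 7, $k$ is not characteristic to $\mathfrak S_s$.

For the remaining assertions, assume (4) and let $v\in\mathcal B_s$ satisfy $\hat v|_S=0$. We must show that $v=0$.

(b) The function $\hat v$ is bounded and holomorphic in the strip $|\operatorname{Im}z|<b$. Each $t\in\mathcal T$ equals $\cosh(\pi z/(2b))$ for some $z\in S$, and $z$ lies in the open strip because $t>0$. For this zero of $\hat v$,
$$1-\Big|\tanh\frac{\pi z}{4b}\Big|^2=1-\frac{|t-1|}{t+1}\ge\min\{t,1/t\}.$$
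By (5) and Lemma 15, $\hat v=0$.

(c) Here $\mathfrak a$ lies in the interior of $T_s$, so $\hat v$ is real analytic on $\mathfrak a$. The set $S$ is a union of spheres about $0$; let $\mathcal R$ be the set of their radii. If a bounded interval contains infinitely many radii, then $\hat v$ vanishes on every line through $0$, and we are done. Otherwise (4) gives
$$\sum_{R\in\mathcal R,\ R>R_0}e^{-\pi R/(2b)}=\infty\qquad\text{for every }R_0.$$

Choose a unit vector $e$ with $\rho=|\rho|e$, and let $a\in\mathfrak a$ be orthogonal to $e$. Since $[-b,b]e\subset C_\rho+B(s)$, the function $z\mapsto\hat v(a+ze)$ is bounded and holomorphic for $|\operatorname{Im}z|<b$. It vanishes at $z_R=(R^2-|a|^2)^{1/2}$ for each $R\in\mathcal R$ with $R>|a|$, and
$$1-\tanh^2\frac{\pi z_R}{4b}\ge \exp\Big(-\frac{\pi z_R}{2b}\Big)\ge \exp\Big(-\frac{\pi R}{2b}\Big).$$
By Lemma 15 it vanishes identically. As $a$ was arbitrary, $\hat v=0$ on $\mathfrak a$. □

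On a hyperbolic space, then, the kernels that fail to be characteristic are exactly the countable sums of spherical functions for which the series (4) with $s=0$ converges.

**Example 12.** *On hyperbolic $3$-space of curvature $-1$ we have $h=2$ and $\varphi_\lambda(x)=\frac{\sin(\lambda|x|)}{\lambda\sinh|x|}$. This function is positive definite for $\lambda\in\mathbb R\cup i[-1,1]$. Let $\psi=\sum_{n\ge2}2^{-n}\varphi_{\lambda_n}$.*

*If $\lambda_n=a\log n$ with $a>0$, the kernel is characteristic if and only if $a\le2/\pi$. More generally, it is characteristic to $\mathfrak S_s$ if and only if $a\le2(1+s)/\pi$. If $\lambda_n=i(1-n^{-p})$ with $p>0$, the kernel is characteristic if and only if $p\le1$. In this second family the spectrum contains no real frequency at all.*

*For comparison, the kernel on $\mathbb R$ with $\psi(x)=\sum_{n\ge2}2^{-n}\cos(ax\log n)$ is never characteristic. It is characteristic to $\mathfrak S_s$ if and only if $a\le2s/\pi$.*

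### 5.2 A sharp decay criterion

The spectrum of a kernel given in closed form can be hard to compute. The next test uses only the quantity
$$V(R)=\int_{|x|\le R}\psi(x)^2\,dx .$$

**Theorem 13.** *Let $X$ be of noncompact type, that is, $d_0=0$.*

*(a) If $k\ne0$ satisfies (A-1) and $\liminf_{R\to\infty}V(R)/R=0$, then $k$ is characteristic.*

*(b) There is a nonzero kernel on $X$ that satisfies (A-1), has $V(R)=O(R)$, and is not characteristic.*

*Proof.* Let $v$ be smooth, $W$-invariant and supported in $B(R)$, and let $f=\mathcal A^{-1}v$. By (S5), $f$ is supported in $\{|x|\le R\}$. Fubini's theorem gives $\int\hat v\,d\Lambda=\int\psi f\,dx$. So (S4) yields
$$\Big|\int\hat v\,d\Lambda\Big|^2\le V(R)\int_{\mathfrak a}|\hat v|^2\nu\,d\lambda.\tag{6}$$

(a) We first show that $S\subset\mathfrak a$. Suppose $\lambda_0\in S$ is not real. On a suitable line, $H\mapsto c_H(\lambda_0)$ is an exponential sum with positive coefficients and a non-real frequency, so it is unbounded. Choose a rotation-invariant probability density $\chi_0\in C_c^\infty(\mathfrak a)$ with $\hat\chi_0(\lambda_0)\ne0$. Then choose $H$ so that $q=\hat\chi_0c_H$ satisfies $|q(\lambda_0)|>2$.

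For a fixed $R_0$ and every $n\ge1$, the function $\big(q(\lambda)\overline{q(\bar\lambda)}\big)^n$ is the transform of a smooth $W$-invariant function supported in $B(nR_0)$. By (2), it equals $|q|^{2n}$ on $\Omega$. On $\mathfrak a$ it is at most $|\hat\chi_0|^2$. Thus (6) gives
$$16^n\,\Lambda(\{|q|>2\})^2\le C\,V(nR_0).$$
The measure on the left is positive and $V$ is nondecreasing, so $V(R)/R\to\infty$. This contradicts the hypothesis, and so $S\subset\mathfrak a$.

Now suppose that $k$ is not characteristic. By Theorem 7, $S$ lies in the zero set of a nonzero real analytic function $F$ on $\mathfrak a$. At each zero of $F$, some derivative $\partial^\beta F$ vanishes while its gradient does not. So $S$ is covered by countably many smooth hypersurfaces (points, if $r=1$). One of them contains a compact set $Z$ with $\Lambda(Z)>0$. Let $\sigma$ be surface measure on a compact neighbourhood of $Z$ in this hypersurface. Then
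$$\sigma(\lambda+B(\delta))\le C\delta^{r-1}\quad(\lambda\in\mathfrak a,\ \delta>0),\qquad\sigma(\lambda+B(\delta))\ge c\,\delta^{r-1}\quad(\lambda\in Z,\ 0<\delta\le1).$$

Let $\vartheta$ be the transform of a smooth rotation-invariant function supported in $B(1)$, with $\vartheta\ge0$ on $\mathfrak a$ and $\vartheta\ge1$ on $B(1)$. A multiple of the squared transform of a narrow bump function will do. For $R\ge1$, put
$$q_R(\lambda)=R^{r-1}\sum_{w\in W}\int\vartheta\big(R(\lambda-w\xi)\big)\,d\sigma(\xi).$$
This is the transform of a smooth $W$-invariant function supported in $B(R)$.

The lower bound on $\sigma$ gives $q_R\ge c$ on $Z$. The upper bound and the rapid decay of $\vartheta$, summed over dyadic shells, give $0\le q_R\le C$ on $\mathfrak a$. Since $\sigma$ has compact support and $\nu$ grows polynomially, a change of variables gives $\int q_R\nu\,d\lambda\le C/R$. Hence $\int q_R^2\nu\,d\lambda\le C/R$, and (6) yields
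$$\Lambda(Z)^2\le C\,V(R)/R\qquad(R\ge1).$$
This again contradicts the hypothesis.

(b) Take a closed $(r-1)$-dimensional disc in the open Weyl chamber (a point, if $r=1$). Let $\Lambda$ be the sum of the images of its surface measure under $\pm W$. Then $S$ lies in finitely many affine hyperplanes, so a nonzero polynomial times $e^{-\lambda\cdot\lambda}$ vanishes on $S$. This product is the transform of an element of $\mathcal B_0$. By Theorem 7, the kernel is not characteristic.

Choose $\chi_0\in C_c^\infty(\mathfrak a)$ supported in $B(1)$ such that $\hat\chi_0$ has no zero on $S$. Put $p(\lambda)=\hat\chi_0(\lambda)\prod_{\alpha>0}\alpha\cdot\lambda$. Then $|p|\ge c$ on $S$, and $|p|^2\le C\nu$ on $\mathfrak a$ by (S4).

Let $f$ be smooth, radial and supported in $\{|x|\le R\}$. By (S5) and (S4), $p\tilde f=\hat v$ for a function $v$ supported in $B(R+1)$ with $\|v\|_2\le C\|f\|_2$. Apply Plancherel's theorem along an affine hyperplane and the Cauchy–Schwarz inequality in the normal direction. This shows that the integral of $|\hat v|^2$ over the hyperplane is at most $C(R+1)\|v\|_2^2$. Therefore
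$$\Big|\int\psi f\,dx\Big|^2=\Big|\int\tilde f\,d\Lambda\Big|^2\le C\int|\hat v|^2d\Lambda\le C(R+1)\|f\|_2^2.$$
Since $\psi$ is radial, duality gives $V(R)\le C(R+1)$. □

An integrable kernel is also square integrable, because it is bounded. Its $V$ is therefore bounded, and Theorems 7 and 13(a) together contain [12, Theorem 4.1].

We return to the questions of §3. Theorem 7 answers the first two, and Theorem 11 makes the answers explicit in rank one and for isotropic kernels. Theorem 13 answers the third. Table 1 collects the results.

| Space and kernel | Class | Condition | Status | Reference |
|---|---|---|---|---|
| Any $X$, any $k$ | $\mathfrak S_s$ | $S$ is a set of uniqueness for $\mathcal B_s$ | Necessary and sufficient | Theorem 7 |
| $Y\times X$, $Y$ compact | $\mathfrak S_s$ | The same for each $\operatorname{supp}\Lambda_j$ | Necessary and sufficient | Corollary 10 |
| Hyperbolic space, any $k$ | $\mathfrak S_s$ | (4) | Necessary and sufficient | Theorem 11(b) |
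| Isotropic $k$, with $d_0=0$ or $s>0$ | $\mathfrak S_s$ | (4) | Necessary and sufficient | Theorem 11(c) |
| $d_0=0$, $k\ne0$ | $\mathfrak S_0$ | $\liminf V(R)/R=0$ | Sufficient, with optimal rate | Theorem 13 |

Table 1: Conditions for a continuous invariant kernel to be characteristic.

## 6 A Limitation of Bounded Holomorphic Functions

The sufficiency proofs in Theorem 11 used only that $\hat v$ is bounded and holomorphic. One might therefore hope to replace $\mathcal B_0$ in Theorem 7 by all bounded holomorphic functions on the interior of $T_0$. This fails on every space of noncompact type and higher rank, even for compact real spectra.

**Theorem 14.** *Let $d_0=0$ and $r\ge2$. There is a characteristic kernel satisfying (A-1) whose spectral support is a compact subset of $\mathfrak a$ contained in the zero set of a nonzero bounded holomorphic function on the interior of $T_0$.*

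*Proof.* Let $e$ be a dominant unit vector orthogonal to all simple roots but one. Put $b=\rho\cdot e=\max_{\eta\in C_\rho}\eta\cdot e>0$. Let $W'$ be generated by the reflections in the $r-1$ simple roots orthogonal to $e$. These roots span $e^\perp$, and each of their reflections moves $\rho$. So the orbit $W'\rho$ affinely spans $be+e^\perp$ and has barycentre $be$. By the symmetry and convexity of $C_\rho$, there is $\delta>0$ with
$$\{ae+\eta':|a|\le b,\ \eta'\perp e,\ |\eta'|\le\delta\}\subset C_\rho.\tag{7}$$
Use orthonormal coordinates $\lambda=(z,y,\lambda')\in\mathbb C\times\mathbb C\times\mathbb C^{r-2}$, with $z=\lambda\cdot e$.

Let $J$ be the Blaschke product on the unit disc with zeros $(1-4^{-n})\exp(2\pi ij/2^n)$, for $n\ge1$ and $0\le j<2^n$. It is real on $(-1,1)$. Its zeros accumulate at every boundary point, and its radial limits have modulus $1$ almost everywhere [11, Chapter 15]. By the intermediate value theorem, $|J|$ takes every value in $[0,1)$ in each neighbourhood of each boundary point. Put
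$$u(z)=\frac\delta2\,J\Big(\tanh\frac{\pi z}{4b}\Big),\qquad|\operatorname{Im}z|<b.$$
Then $u$ is real on $\mathbb R$ and bounded by $\delta/2$. It has infinitely many cluster values at each point of the line $\operatorname{Im}z=b$.

Let $S$ be the union of the images under $\pm W$ of the set
$$\{(z,u(z),\lambda'):z\in[-1,1],\ \lambda'\in[-1,1]^{r-2}\}.$$
Let $\Lambda$ be a finite $\pm W$-invariant measure with support $S$, and let $k$ be its kernel. With $F_0(\lambda)=y-u(z)$, the function
$$\exp(-\lambda\cdot\lambda)\prod_{w\in W}F_0(w\lambda)F_0(-w\lambda)$$
is nonzero, bounded and holomorphic on the interior of $T_0$, and it vanishes on $S$.

To see that $k$ is characteristic, let $v\in\mathcal B_0$ satisfy $\hat v|_S=0$. Fix $\lambda'\in[-1,1]^{r-2}$ and put $\Phi(z,y)=\hat v(z,y,\lambda')$. By (7), $\Phi$ is continuous for $|\operatorname{Im}z|\le b$, $|\operatorname{Im}y|\le\delta$, and holomorphic in the interior. It is also holomorphic in $y$ for each fixed $z$ in the closed strip.

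By the identity theorem, $\Phi(z,u(z))=0$ for all $|\operatorname{Im}z|<b$. Let $\operatorname{Im}\zeta=b$. Letting $z\to\zeta$ shows that $\Phi(\zeta,\cdot)$ vanishes at infinitely many points of the disc $|y|\le\delta/2$, and hence identically. For each real $y$, the function $\Phi(\cdot,y)$ therefore vanishes on a boundary line of its strip. By Schwarz reflection it is zero.

Thus $\hat v$ vanishes on a nonempty open subset of $\mathfrak a$, and $v=0$ by analyticity. Theorem 7 shows that $k$ is characteristic. □

## 7 Concluding Remarks

Earlier work gave exact spectral criteria for characteristic kernels on abelian groups and compact homogeneous spaces, and sufficient conditions on spaces of noncompact type. We have given an exact criterion on all noncompact simply connected symmetric spaces, of which the full-support theorem is the flat case. On hyperbolic spaces, and for isotropic kernels on spaces of noncompact type, it is the divergence of one explicit series.

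For general kernels in higher rank, the criterion is a Euclidean uniqueness condition, and we have no purely geometric description of it. By Theorem 14, any such description would have to account for the boundary behaviour of the analytic continuation of the spectrum. It would be natural to look for similar criteria on trees, buildings and other Gelfand pairs.

## Appendix A Basics of Spherical Transforms

We use the following standard facts; see [8, Chapters I and IV] and [7]. They are usually stated for $X_1$. They extend to $X$ one de Rham factor at a time, the Abel transform being the identity in the Euclidean variable.

**(S1) Spherical functions.** The function $\varphi_\lambda(x)$ is jointly continuous in $(\lambda,x)$ and radial in $x$, with $\varphi_\lambda(o)=1$ and $\varphi_{\pm i\rho}=1$. It satisfies
$$\int_K\varphi_\lambda(g\kappa x)\,d\kappa=\varphi_\lambda(go)\varphi_\lambda(x),\qquad-\Delta\varphi_\lambda=(\lambda\cdot\lambda+|\rho|^2)\varphi_\lambda .$$
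One has $\varphi_\lambda=\varphi_{\lambda'}$ if and only if $\lambda'\in W\lambda$. Also $\varphi_\lambda(y,x)=\varphi_{-\lambda}(x,y)$ and $\overline{\varphi_\lambda}=\varphi_{-\bar\lambda}$. For real $\lambda$, $\varphi_\lambda$ is positive definite. By the Helgason–Johnson theorem, $\varphi_\lambda$ is bounded if and only if $\lambda\in T_0$, and then $|\varphi_\lambda|\le1$.

**(S2) Polar coordinates.** Each $x\in X$ equals $\kappa\exp(H)o$ for some $\kappa\in K$ and a unique dominant $H$, and $|x|=|H|$. For a $W$-invariant Borel set $D\subset\mathfrak a$,
$$\operatorname{vol}(K\exp(D)o)\le C\int_De^{2\rho\cdot H}dH .$$
For dominant $H$ one has $\operatorname{conv}(WH)\subset H-\Gamma$, where $\Gamma$ is the cone generated by the positive roots. Moreover, $\rho\cdot\alpha>0$ for every positive root $\alpha$.

**(S3) Abel transform.** Let $N$ be the nilpotent Iwasawa subgroup, with suitably normalized Haar measure. For radial $f$, put
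$$\mathcal Af(H)=e^{\rho\cdot H}\int_Nf(\exp(H)n\,o)\,dn .$$
One has $|H|\le|\exp(H)n\,o|$ for all $n\in N$. The identity $\widehat{\mathcal Af}(\lambda)=\tilde f(\lambda)$ holds, with absolutely convergent integrals, for $f\in\mathcal L_0$ and $\lambda\in T_0$. For $f\in C_c^\infty(X)$ it holds for all $\lambda$. If $f\in\mathcal L_0$ and $\tilde f=0$ on $\mathfrak a$, then $f=0$.

**(S4) Plancherel formula.** For radial $f\in C_c^\infty(X)$,
$$\|f\|_2^2=\int_{\mathfrak a}|\tilde f|^2\nu\,d\lambda,$$
where $\nu$ is a constant multiple of $|\mathbf c|^{-2}$ and $\mathbf c$ is Harish-Chandra's function. By the Gindikin–Karpelevich formula, there is $m$ such that
$$c\,(1+|\lambda|)^{-m}\prod_{\alpha>0}(\alpha\cdot\lambda)^2\le\nu(\lambda)\le C(1+|\lambda|)^m\qquad(\lambda\in\mathfrak a).$$

**(S5) Paley–Wiener theorem.** The map $\mathcal A$ is a bijection from the radial functions in $C_c^\infty(X)$ onto the $W$-invariant functions in $C_c^\infty(\mathfrak a)$. Let $D$ be either a ball $B(R)$, or a set $D_0\times\operatorname{conv}(WH_1)$ with $D_0\subset\mathbb R^{d_0}$ compact and $H_1\in\mathfrak a_1$. Then $f$ is supported in $K\exp(D)o$ if and only if $\mathcal Af$ is supported in $D$. For balls, see [8, Chapter IV, Theorem 7.1]. For convex hulls of orbits, see [10, Theorems 8.6 and 9.13(4)].

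## Appendix B Lemmas Used in the Proofs

The first lemma is Blaschke's theorem [11, Chapter 15], transported by the conformal map $z\mapsto\tanh(\pi z/(4b))$ from the strip onto the unit disc.

**Lemma 15** (Blaschke)**.** *If $F\not\equiv0$ is bounded and holomorphic for $|\operatorname{Im}z|<b$, then*
$$\sum_{z:\,F(z)=0}\Big(1-\Big|\tanh\frac{\pi z}{4b}\Big|^2\Big)<\infty .$$

The second uses the classical device of damping a Blaschke product at the boundary point where its zeros accumulate.

**Lemma 16.** *Let $\mathcal T\subset(0,\infty)$ satisfy $\sum_{t\in\mathcal T}\min\{t,1/t\}<\infty$, and let $n\ge1$. There is a function $\Theta\not\equiv0$, continuous for $\operatorname{Re}\zeta\ge0$ and holomorphic for $\operatorname{Re}\zeta>0$, that vanishes on $\mathcal T\cup\{0\}$ and satisfies*
$$|\Theta^{(j)}(\zeta)|\le C(1+|\zeta|)^{2n}\qquad(0\le j\le n,\ \operatorname{Re}\zeta>0).$$

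*Proof.* Put $a_t(\zeta)=\frac{t-\zeta}{t+\zeta}$ for $t\ge1$, and $a_t(\zeta)=\frac{\zeta-t}{\zeta+t}$ for $t<1$. For $\operatorname{Re}\zeta\ge0$ we have $|a_t|\le1$ and $|t+\zeta|\ge\max\{t,|\zeta|\}$. Hence $|1-a_t|\le2|\zeta|/t$ in the first case and $|1-a_t|\le2t/|\zeta|$ in the second.

The product $J=\prod_{t\in\mathcal T}a_t$ therefore converges locally uniformly on $\{\operatorname{Re}\zeta\ge0\}\setminus\{0\}$. It satisfies $|J|\le1$ and vanishes exactly on $\mathcal T$. For $j\ge1$,
$$\sum_{t\in\mathcal T}|a_t^{(j)}(\zeta)|=\sum_{t\in\mathcal T}\frac{2\,j!\,t}{|t+\zeta|^{j+1}}\le C_j\max\{1,|\zeta|^{-2j}\}.$$

Apply Leibniz's rule to a finite subproduct and bound the undifferentiated factors by $1$. The $j$-th derivative is then at most
$$\sum_{\mathcal P}\ \prod_{I\in\mathcal P}\ \sum_{t\in\mathcal T}|a_t^{(|I|)}(\zeta)|,$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$. Passing to the limit gives $|J^{(j)}(\zeta)|\le C_j'\max\{1,|\zeta|^{-2j}\}$ for $\operatorname{Re}\zeta>0$. By Leibniz's rule once more, $\Theta(\zeta)=\zeta^{2n}J(\zeta)$, with $\Theta(0)=0$, has all the stated properties. □
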